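# Fact-Storing MLPs at the Shannon Limit in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A table that assigns one of $M$ values to each of $F$ keys contains $F\log_2M$ bits. Known constructions store such a table in an MLP with $O(F\log M)$ parameters, but they spend logarithmically many bits on each parameter and leave the leading constant open. We give a randomized polynomial-time construction of one-hidden-layer MLPs that, for random keys, 1) stores every fact set over incoherent value embeddings in $(1+\varepsilon)F\log_2M$ bits in total, which is optimal including the constant, 2) extends to general value embeddings, where a fact costs the negative logarithm of the Gaussian measure of its decoding cone, and 3) stores more than $3.45$ bits per parameter with the ReLU activation. All but a vanishing fraction of the weights have constant precision. The first two results use one fixed, explicit Lipschitz activation. The network is built one neuron at a time, and each neuron is found by a spin-glass optimization algorithm.

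## 1 Introduction

Language models keep much of their factual knowledge in their MLP layers (Geva et al., 2021), and they do so economically. Measurements give about $2$ bits of knowledge per parameter, even with 8-bit weights (Allen-Zhu and Li, 2024), and about $3.6$ bits per parameter on random data (Morris et al., 2025).

Explicit constructions aim to show how such rates are possible. Nichani et al. (2024) store $F$ facts with $F\operatorname{polylog}F$ parameters. Dugan et al. (2025), our starting point, reduce this to $O(\rho^{-2}F\log M)$, where $M$ is the number of values and $\rho$ is a margin of the value embeddings. Garcia et al. (2026) reach $O(F\log F)$ with a Hebbian rule.

These counts are compared with the lower bound $F\log_2M$. That bound counts bits, and measured in bits the last two constructions miss it by a logarithmic factor. Three questions remain.

**Q1: What does one fact cost, given the geometry of the values?** The factor $\rho^{-2}$ comes from a worst-case margin and is not tied to an amount of information.

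**Q2: Can an efficiently built MLP reach the information-theoretic limit?** This requires almost every bit of almost every weight to carry a bit of the fact set.

**Q3: Can an MLP with a standard activation and constant precision hold several bits per parameter?** For comparison, a full linear memory holds only $1/(2\ln2)\approx0.72$, even with real weights (Barnfield et al., 2026).

We answer these questions for random keys in $\mathbb R^d$, with $F$ superlinear and polynomial in $d$.

**Q1:** In Section 3 we assign to each value $j$ the probability $p_j$ that a Gaussian output decodes to it. The *information* of a fact set $f$ is $I(f)=\sum_i\log_2(1/p_{f(i)})$. It is $O(\rho^{-2}F\log M)$ in general, and at most $(1+o(1))F\log_2M$ for incoherent values.

**Q2:** In Sections 4 and 5.1 we store every $f$ in $(1+\varepsilon)I(f)+o(F)$ bits, in polynomial time. For incoherent values, no model of any architecture improves on this by more than a factor $1+\varepsilon+o(1)$.

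**Q3:** In Section 5.2 the same construction with ReLU stores $3.457\ldots-\varepsilon$ bits per parameter at constant precision.

| | Parameters | Total bits |
|---|---|---|
| Counting bound | | $\ge F\log_2M$ |
| Dugan et al. (2025) | $O(F\log M)$ | $O(F\log M\log F)$ |
| Garcia et al. (2026), $M=F$ | $O(F\log F)$ | $O(F\log^2F)$ |
| Linear memory (Barnfield et al., 2026), $M=F$ | $\approx1.39\,F\log_2F$ | real weights |
| **Theorem 5.2** (ReLU) | $0.29\,F\log_2M$ | $O(F\log M)$ |
| **Theorem 5.1** | $O(F\log M)$ | $(1+\varepsilon)F\log_2M$ |

*Table 1: Costs for random keys and incoherent values. The parameter bound of Dugan et al. also holds for generic keys.*

In summary, a one-hidden-layer MLP can serve as an asymptotically optimal code for a fact set, with an efficient encoder and the forward pass as decoder.

## 2 Preliminaries

### 2.1 Definitions

**Fact sets.** We follow Dugan et al. (2025). The keys $\mathbf k_1,\dots,\mathbf k_F$ and values $\mathbf v_1,\dots,\mathbf v_M$ lie in $\mathbb R^d$ and form the rows of $\mathbf K$ and $\mathbf V$. A model *stores* $f:[F]\to[M]$ if
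$$\langle \mathrm{MLP}(\mathbf k_i),\mathbf v_{f(i)}-\mathbf v_j\rangle>0\qquad\text{for all }i\text{ and all }j\ne f(i).$$
The *decodability* of the values is
$$\rho(\mathbf V)=\min_j\max_{\|\mathbf u\|=1}\min_{j'\ne j}\frac{\langle\mathbf v_j-\mathbf v_{j'},\mathbf u\rangle}{\|\mathbf v_j-\mathbf v_{j'}\|},$$
taken to be $0$ if two values coincide. The values are *incoherent* if they are unit vectors whose pairwise inner products are uniformly $o(1)$.

**Model and bit size.** We use the non-gated encoder–decoder MLP
$$\mathrm{MLP}(\mathbf x)=\mathbf D\,\mathbf E\,\sigma(\mathbf A\mathbf x+\mathbf b),\qquad \mathbf A\in\mathbb R^{h\times d},\quad \mathbf E\in\mathbb R^{m\times h},\quad \mathbf D\in\mathbb R^{d\times m}.$$
Every entry of $\mathbf A,\mathbf b,\mathbf E,\mathbf D$ is a parameter and is written out in fixed-point binary. The matrix $\mathbf A$ is cut into at most three rectangular blocks. Each block, and each of $\mathbf b,\mathbf E,\mathbf D$, has its own word length. The *bit size* is the total length, including a short header that records the layout.

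A *rectifier* is a Lipschitz function $\sigma$ that vanishes on $(-\infty,0]$ and is linear with positive slope on some interval $[0,x_0]$. We use ReLU and
$$\sigma_\star(x)=\begin{cases}0,&x\le0,\\ \min(x,\,x^{-1/2}),&x>0.\end{cases}$$

**Standing assumptions.** Fix $c_0\in(0,1)$ and $C_0\ge2$. Let $d\to\infty$ with
$$d^{1+c_0}\le F\le d^{C_0},\qquad 2\le M\le d^{C_0}.$$
The keys are independent and uniform on the unit sphere. The values and the fact set may depend on the keys, so tied embeddings $\mathbf V=\mathbf K$ are included.

We write $\mathrm{polylog}$ for $(\ln d)^{O(1)}$. The notation $X\lesssim Y$ means $X\le e^{O((\ln d)^{2/3})}Y$, so the hidden factor is $d^{o(1)}$. "With high probability" means with probability $1-o(1)$.

The following counting bound is standard.

**Proposition 2.1.** *Fix $\mathbf K$, $\mathbf V$ and any family of models with prefix-free descriptions. Let $\operatorname{bits}(f)$ be the length of the shortest description of a model that stores $f$. Then $\max_f\operatorname{bits}(f)\ge F\log_2M$. If the $f(i)$ are independent with law $p$, then for every $t\ge 0$,*
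$$\Pr\Big[\operatorname{bits}(f)\le\sum_i\log_2(1/p_{f(i)})-t\Big]\le2^{-t}.$$

*Proof.* A model stores at most one fact set, so Kraft's inequality gives $\sum_f2^{-\operatorname{bits}(f)}\le1$. This proves the first claim. Each $f$ in the displayed event has probability at most $2^{-t-\operatorname{bits}(f)}$, and summing proves the second. ∎

### 2.2 Related Work

Barnfield et al. (2026) prove the sharp threshold $d^2=2F\ln F$ for linear memories, which Giorlandino et al. (2026) also predicted. Vardi et al. (2022) memorize with deep networks whose bit size is optimal up to logarithmic factors. Hosaka et al. (2002) use the replica method to argue that non-monotone perceptrons attain Shannon's rate–distortion bound, with encoding by global optimization. Retrieval structures of nearly optimal size are known outside neural networks (Dietzfelbinger and Pagh, 2008).

Our proof uses several existing ideas.

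- The narrow linear decoder is from Dugan et al. (2025).
- Bubeck et al. (2020) memorize by adding neurons that correlate with a residual.
- Our potential and adaptive clock are related to Freund's (2001) boosting algorithm and to Föllmer's drift, whose energy equals a relative entropy (see Lehec, 2013).
- Each neuron is found by Subag's (2021) Hessian ascent, with random steps in a top eigenspace as in Huang and Sellke (2022) and Jekel et al. (2024). Large coordinates are frozen as in Lovett and Meka (2015).
- We repair a few facts at the end, as Barnfield et al. (2026) do. The repair neurons isolate groups of keys, as in Bubeck et al. (2021).

The new steps are a Hessian ascent guarantee that holds for all residuals at once, a lossless conversion of that guarantee into stored bits, and an activation for which the resulting rate meets the counting bound.

## 3 Embedding Geometry and the Information in a Fact

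A decoder $\mathbf D$ divides $\mathbb R^m$ into the convex cones
$$\mathcal C_j=\{\mathbf y:\langle\mathbf D\mathbf y,\mathbf v_j-\mathbf v_{j'}\rangle>0\text{ for all }j'\ne j\}.$$
The MLP stores $f$ exactly when its encoder sends each $\mathbf k_i$ into $\mathcal C_{f(i)}$.

**Definition 3.1.** A decoder is *admissible* if $m$, its word length and $1/\rho(\mathbf{VD})$ are all at most polylog, with $\rho(\mathbf{VD})>0$. For $\boldsymbol\zeta\sim\mathcal N(0,\mathbf I_m)$, set
$$p_j=\Pr[\boldsymbol\zeta\in\mathcal C_j],\qquad I(f)=\sum_{i=1}^F\log_2\frac1{p_{f(i)}}.$$

The $p_j$ sum to one. By Proposition 2.1, $I(f)$ is therefore essentially a lower bound on the bit size for fact sets drawn from $p$.

**Proposition 3.2.**

*(a) Every admissible decoder satisfies $\ln(1/p_j)=O(\rho(\mathbf{VD})^{-2}\ln M)$. If $\rho(\mathbf V)\ge1/\mathrm{polylog}$, there is an admissible decoder with $\rho(\mathbf{VD})\ge\rho(\mathbf V)/2$.*

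*(b) If the values are incoherent, there is an admissible decoder with $I(f)\le(1+o(1))F\log_2M$ for every $f$.*

*In both cases a random sign matrix works with high probability.*

*Proof.* Let $\Phi$ be the standard normal distribution function. The Neyman–Pearson lemma gives
$$\Pr[\boldsymbol\zeta+\mathbf w\in\mathcal C_j]\ge\tfrac12\quad\Longrightarrow\quad p_j\ge\Phi(-\|\mathbf w\|)\ge e^{-(\|\mathbf w\|+1)^2/2-1}.\tag{1}$$

(a) Let $\mathbf u$ be the optimal direction for $j$ in the definition of $\rho(\mathbf{VD})$. By a union bound over competitors, $\mathbf w=\sqrt{2\ln(2M)}\,\mathbf u/\rho(\mathbf{VD})$ satisfies the hypothesis of (1).

For the second claim take $m=\lceil\rho(\mathbf V)^{-2}\ln^2d\rceil$. By the Johnson–Lindenstrauss lemma, $\mathbf D^\top/\sqrt m$ preserves all inner products among the optimal directions and normalized differences to within $o(\rho(\mathbf V))$.

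(b) Take $m=\lceil\ln^2d\rceil$. The vectors $\tilde{\mathbf v}_j=\mathbf D^\top\mathbf v_j/\sqrt m$ have a Gram matrix within $\eta=o(1)$ of the identity in every entry. In particular $\mathbf D$ is admissible.

With probability at least $1/2$, we have $\langle\tilde{\mathbf v}_j,\boldsymbol\zeta\rangle\ge-1$ and all other scores are at most $r=\sqrt{2(1+\eta)\ln(4M)}$. So (1) applies with $\mathbf w=(r+2)\tilde{\mathbf v}_j/(1-2\eta)$, which proves the claim when $M\to\infty$. When $M$ is fixed, the scores converge to independent standard normals and $p_j\to1/M$. The general case follows by passing to subsequences. ∎

## 4 MLP Construction

Fix $\varepsilon\in(0,1/2)$, a rectifier $\sigma$, a horizon $T\ge1$, and a grid size $\Delta\in\{1,\frac12,\frac14,\dots\}$. Let $P_s$ denote convolution with $\mathcal N(0,s)$. The rate of the construction is determined by the *gain*
$$G=\int_{\Delta^2/4}^T\sqrt{\kappa(s)}\,ds,\qquad\text{where}\quad \kappa(s)=\frac{\int(P_s\sigma)''(u)^2\,e^{-u-s/2}\,du}{\int\sigma(u)^2\,e^{-u}\,du}.\tag{2}$$
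The function $\kappa$ is continuous, and it is positive because $\sigma$ is not affine. We will show that each neuron stores about $G^2d/2$ nats.

Throughout, set
$$\alpha=\min(c_0/2,\,1/10),\qquad N=d^{1+\alpha},\qquad d_0=\lceil\sqrt d\rceil,\qquad \ell=(\ln d)^{2/3}.$$

### 4.1 One Neuron

Let $\bar{\mathbf k}_i\in\mathbb R^{d_0}$ consist of the first $d_0$ coordinates of $\mathbf k_i$, multiplied by $\sqrt{d/d_0}$. For $\mathbf w\in\mathbb R^F$ let
$$\mathbf H(\mathbf w)=\sum_iw_i\,(\mathbf k_i\mathbf k_i^\top-\mathbf I/d).$$
The randomness of the keys is used only in the next lemma.

**Lemma 4.1 (Regular keys).** *There is $\beta=\beta(\varepsilon)\in(0,1/3)$ such that the following hold with high probability.*

- **(K1)** *We have $\|\mathbf k_i\|_\infty\le d^{-1/2}\ln d$, and $|\langle\mathbf k_i,\mathbf k_{i'}\rangle|\le d^{-1/2}\ln d$ for $i\ne i'$. The Gram matrix of the $\bar{\mathbf k}_i$ is within $d^{-1/4}\ln d$ of the identity in every entry.*
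- **(K2)** *For every $\mathbf w$ with at most $d^{3/2}$ nonzero entries, $\mathbf H(\mathbf w)$ has nuclear norm at most $2\sqrt d\,\|\mathbf w\|$.*
- **(K3)** *If in addition $\|\mathbf w\|^2\ge d^{1+\alpha/2}\|\mathbf w\|_\infty^2$, then at least $2\beta d$ eigenvalues of $\mathbf H(\mathbf w)$ are at least $(2-\varepsilon)\|\mathbf w\|/\sqrt d$.*

The proof is in Appendix A.2. The lemma covers only sparse $\mathbf w$, so each neuron receives a large negative bias that leaves about $N$ keys active. Define $\tau=\Theta(\sqrt{\ln d})$, measures $\mu_t$ and a normalizer $Z$ by
$$\frac{e^{-\tau^2/2}}{\tau\sqrt{2\pi}}=\frac NF,\qquad \mu_t=\mathcal N(-\tau^2,\tau^2+t),\qquad Z=\int\sigma^2\,d\mu_T .$$
Let $s_*=\Delta^2/4$ and $\delta=(T-s_*)/d$.

**Algorithm 1 (Neuron).** The input is a residual $\mathbf c\in\mathbb R^F$.

1. *Seed.* Draw $\boldsymbol\xi\sim\mathcal N(0,\mathbf I_{d_0})$. Set $u_i=\tau\langle\boldsymbol\xi,\bar{\mathbf k}_i\rangle-\tau^2$ and $S=\{i:u_i\ge-\ell\}$. Choose $\varsigma\in\{\pm1\}$ with $\varsigma\sum_{i\in S}c_iP_T\sigma(u_i)\ge0$.
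2. *Ascend.* Set $\mathbf g_0=0$ and write $x_{i,n}=u_i+\langle\mathbf g_n,\mathbf k_i\rangle$. For $n=0,\dots,d-1$:
   - Let $\mathbf z_n[i]=\varsigma c_i\,(P_{T-n\delta}\sigma)''(x_{i,n})$ for $i\in S$, and $\mathbf z_n[i]=0$ otherwise.
   - Take the span of the top $\lceil2\beta d\rceil$ eigenvectors of $\mathbf H(\mathbf z_n)$. Let $\mathcal L$ be its subspace of vectors that vanish at each coordinate $r$ with $|\mathbf g_n[r]|>\sqrt{2T/\beta}$.
   - If $\dim\mathcal L\ge\beta d$, let $\boldsymbol\Sigma_n$ be $d/\dim\mathcal L$ times the orthogonal projection onto $\mathcal L$. Otherwise let $\boldsymbol\Sigma_n=\mathbf I$.
   - Draw $\mathbf g_{n+1}\sim\mathcal N(\mathbf g_n,\delta\boldsymbol\Sigma_n)$.
3. *Round.* Write each coordinate of $\mathbf g_d$ as $\Delta(q+t)$ with $q\in\mathbb Z$ and $|t|\le\frac12$. Independently replace it by $\Delta(q-1)$, $\Delta q$ or $\Delta(q+1)$, with probabilities $\frac12(\frac12-t)^2$, $\frac34-t^2$ and $\frac12(\frac12+t)^2$. Call the result $\hat{\mathbf g}$.
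4. Return $\varsigma$, the weights $\mathbf a=\hat{\mathbf g}+\tau\sqrt{d/d_0}\,(\boldsymbol\xi,0)$ and the bias $b=-\tau^2$. Round $b$ and the first $d_0$ entries of $\mathbf a$ to $O(\log d)$ bits.

The rounding errors in step 3 have mean zero and variance exactly $s_*$, whatever $\mathbf g_d$ is.

**Lemma 4.2 (One neuron).** *Assume (K1)–(K3). Let $\mathbf c,\mathbf w\in\mathbb R^F$ satisfy $\|\mathbf c\|_\infty,\|\mathbf w\|_\infty\lesssim1$ and $\|\mathbf c\|^2\gtrsim F$. Run Algorithm 1 and set $\varphi_i=\sigma(\langle\mathbf a,\mathbf k_i\rangle+b)/\sqrt Z$. With high probability:*

- **(N1)** $\varsigma\sum_ic_i\varphi_i\ge(1-\varepsilon)G\sqrt d\,\|\mathbf c\|$.
- **(N2)** $\big|\sum_iw_i(\varphi_i^2-1)\big|\le Fd^{-\alpha/3}$.
- **(N3)** *The number of nonzero $\varphi_i$ is $\lesssim N$, and $\max_i|\varphi_i|\lesssim\sqrt{F/N}$.*
- **(N4)** *The last $d-d_0$ entries of $\mathbf a$ lie in $\Delta\mathbb Z\cap[-B,B]$, where $B=\sqrt{2T/\beta}+3$.*

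The proof is in Appendix A.3. The vectors $\mathbf c$ and $\mathbf w$ may depend on the keys, which lets us apply the lemma repeatedly.

### 4.2 The Encoder

We measure how far a point $\mathbf y\in\mathbb R^m$ is from decoding to $j$ by
$$U_j(\mathbf y,s)=-\ln\Pr[\mathbf y+\sqrt s\,\boldsymbol\zeta\in\mathcal C_j],\qquad U_j(\mathbf y)=U_j(\mathbf y,1).$$
Note that $\sum_iU_{f(i)}(0)=I(f)\ln2$. Let $\Lambda=e^{\sqrt{\ln d}}$. This exceeds every polylog and satisfies $\Lambda\lesssim1$.

**Lemma 4.3 (The potential).** *For an admissible decoder, each $U=U_j$ has the following properties.*

- **(U1)** *$U(\mathbf y,s)=U(\mathbf y/\sqrt s)$ and $\partial_sU=\frac12\big(\operatorname{tr}\nabla^2U-\|\nabla U\|^2\big)$.*
- **(U2)** *For $s\in[\frac12,1]$, the derivatives of $U$ of orders one to three, along unit directions in $(\mathbf y,s)$, are $O((m+U)^3)$.*
- **(U3)** *If $U(\mathbf y)\le\frac12$, then $\mathcal C_j$ contains the ball of radius $\frac14$ about $\mathbf y$.*
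- **(U4)** *If $\frac12<U(\mathbf y)\le\Lambda$, then $\|\nabla U(\mathbf y)\|\gtrsim1$.*

The proof is in Appendix A.4. Below, $\mathbf y_i=\mathbf E\,\sigma(\mathbf A\mathbf k_i+\mathbf b)$ is the current encoder output. We abbreviate $U_{f(i)}(\mathbf y_i)$ to $U^i$, and similarly for its derivatives.

**Algorithm 2 (Encoder).** Start with no neurons and with every fact *live*. Repeat the following steps.

1. *Retire* every live fact with $U^i>\Lambda$. Stop if at most $F/\Lambda$ live facts have $U^i>\frac12$.
2. Let $\mathbf o_1,\dots,\mathbf o_m$ be an orthonormal eigenbasis of $\sum_{\rm live}\nabla U^i(\nabla U^i)^\top$. Choose signs in $\mathbf e=\sum_r\pm\mathbf o_r$ so that
$$\sum_{\rm live}\mathbf e^\top\nabla^2U^i\,\mathbf e\le\sum_{\rm live}\operatorname{tr}\nabla^2U^i.$$
3. For live $i$, set $c_i=-\langle\nabla U^i,\mathbf e\rangle$ and $w_i=\mathbf e^\top\nabla^2U^i\,\mathbf e$. For retired $i$, set both to zero. Run Algorithm 1 until (N1)–(N4) hold, and add the resulting neuron.
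4. Set $\theta=(1-\varepsilon)^2G^2d/\|\mathbf c\|^2$. Append the column $\varsigma\sqrt{\theta/Z}\,\mathbf e$ to $\mathbf E$, and then divide $\mathbf E$ by $\sqrt{1-\theta}$.

In step 2, random signs give equality in expectation. Suitable signs can therefore be fixed one at a time.

**Lemma 4.4 (Progress per neuron).** *Algorithm 2 stops after adding at most*
$$(1-\varepsilon)^{-3}\,\frac{2\ln2}{G^2d}\,I(f)$$
*neurons. At that point, all but $F\,\mathrm{polylog}/\Lambda$ facts have $U^i\le\frac12$.*

*Proof.* Let $\mathcal U=\sum_{\rm live}U^i$ and $G'=(1-\varepsilon)G$. The choice of $\mathbf e$ gives
$$\|\mathbf e\|^2=m,\qquad \|\mathbf c\|^2=\sum_{\rm live}\|\nabla U^i\|^2.$$
By (U2), $\|\mathbf c\|_\infty,\|\mathbf w\|_\infty\lesssim1$. By (U4) and the stopping rule, $\|\mathbf c\|^2\gtrsim F$. Hence Lemma 4.2 applies, and $\theta\lesssim d/F$.

Put $\boldsymbol\eta_i=\varsigma\sqrt\theta\,\varphi_i\mathbf e$. By (U1), step 4 changes $U^i$ to $U_{f(i)}(\mathbf y_i+\boldsymbol\eta_i,1-\theta)$. By (N3), $\|\boldsymbol\eta_i\|\lesssim d^{-\alpha/2}$, and the number of nonzero $\boldsymbol\eta_i$ is $\lesssim N$.

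For a live fact, (U2) and continuity keep $U$ below $2\Lambda$ on the segment from $(\mathbf y_i,1)$ to $(\mathbf y_i+\boldsymbol\eta_i,1-\theta)$. Expand to second order in $\boldsymbol\eta_i$ and first order in $\theta$. The total remainder is
$$\lesssim\sum_i\big(\|\boldsymbol\eta_i\|^3+\theta\|\boldsymbol\eta_i\|+\theta^2\big)\lesssim d^{1-\alpha/2}.$$
Using (U1) for the derivative in $s$, the change in $\mathcal U$ is therefore
$$-\sqrt\theta\,\varsigma\sum_ic_i\varphi_i\;+\;\frac\theta2\Big(\sum_iw_i\varphi_i^2-\sum_{\rm live}\operatorname{tr}\nabla^2U^i\Big)\;+\;\frac\theta2\|\mathbf c\|^2\;+\;o(d).$$
The first term is at most $-G'^2d$ by (N1). The second is at most $\theta Fd^{-\alpha/3}=o(d)$ by (N2) and step 2. The third equals $G'^2d/2$.

So each neuron lowers $\mathcal U$ by at least $(G'^2/2-o(1))d$. Each retirement lowers it by more than $\Lambda$. Since $\mathcal U$ is nonnegative and starts at $I(f)\ln2\le F\,\mathrm{polylog}$, both claims follow. ∎

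### 4.3 Full MLP Construction

Few facts remain, so we can afford polylogarithmically many parameters for each of them.

**Lemma 4.5 (Repair).** *Assume (K1), and let $\mathbf D$ be admissible. For any $\mathcal B\subseteq[F]$ there is an encoder with the following properties.*

- *It has $(|\mathcal B|/d+1)\,\mathrm{polylog}$ neurons and $O(\log d)$-bit weights.*
- *It outputs exactly $0$ on every key outside $\mathcal B$.*
- *For $i\in\mathcal B$, the open ball of radius $\rho(\mathbf{VD})/2$ about its output on $\mathbf k_i$ lies in $\mathcal C_{f(i)}$.*

The proof is in Appendix A.5.

**Theorem 4.6 (Full construction).** *With high probability over the keys, the following holds for every $\mathbf V$, every admissible $\mathbf D$ and every $f$. A randomized polynomial-time algorithm builds an MLP with activation $\sigma$ that stores $f$ and has at most*
$$(1-\varepsilon)^{-3}\,\frac{2\ln2}{G^2}\,I(f)$$
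*bulk weights. Each bulk weight lies in $\Delta\mathbb Z\cap[-B,B]$, where $B$ depends only on $\varepsilon$ and $T$. All other parameters together occupy $o(F)$ bits.*

*Proof.* Run Algorithm 2. Its number of neurons $h_1$ satisfies $h_1\lesssim F/d$, so the step sizes satisfy $\sum\theta\lesssim1$. The total rescaling of $\mathbf E$ is at most $\exp(\sum\theta)$. Hence the integer parts of the entries of $\mathbf E$ and of the $\mathbf y_i$ have $\lesssim1$ bits.

Round $\mathbf E$ to $O(\log d)$ fractional bits, so that each $\mathbf y_i$ moves by less than $\frac14$. By (U3), all facts with $U^i\le\frac12$ remain stored.

Let $\mathcal B$ be the set of other facts. Add the encoder of Lemma 4.5, with its output multiplied by a power of two just above $2\max_i\|\mathbf y_i\|/\rho(\mathbf{VD})$, or by $1$ if that is larger. Outputs outside $\mathcal B$ do not change. For $i\in\mathcal B$, the scaled ball absorbs $\mathbf y_i$, so the new output lies in the cone $\mathcal C_{f(i)}$. Thus $f$ is stored.

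The bulk weights are those described in (N4), and Lemma 4.4 bounds their number. The other parameters cost the following.

| Parameters | Bits |
|---|---|
| First $d_0$ input weights of the $h_1$ neurons | $\lesssim F/\sqrt d$ |
| Input weights of the repair neurons | $(F/\Lambda+d)\,\mathrm{polylog}$ |
| $\mathbf b$ and $\mathbf E$ | $\lesssim F/d$ |
| $\mathbf D$ and the header | $d\,\mathrm{polylog}$ |

Each line is $o(F)$. Appendix A.6 bounds the running time. ∎

## 5 Bits per Bit and Bits per Parameter

It remains to evaluate the gain (2). Both theorems below hold with high probability over the keys, simultaneously for all $\mathbf V$, all admissible $\mathbf D$ and all $f$.

### 5.1 MLPs Attain the Shannon Limit

**Theorem 5.1.** *Fix $\varepsilon_0>0$. A randomized polynomial-time algorithm stores $f$ in an MLP with activation $\sigma_\star$ and bit size at most*
$$(1+\varepsilon_0)\,I(f)+o(F).$$
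*All but $o(F)$ of its parameters are integers whose word length depends only on $\varepsilon_0$.*

*In particular, for incoherent values every fact set is stored in $(1+\varepsilon_0+o(1))F\log_2M$ bits. Every model family needs at least $F\log_2M$ bits for some fact set.*

*Proof.* Let $L$ be a large power of two. Apply Theorem 4.6 with $\sigma(x)=\sigma_\star(Lx)$, $T=1$ and $\Delta=1/L$. Multiplying $\mathbf A$ and $\mathbf b$ by $L$ gives an MLP with activation $\sigma_\star$. Its bulk weights are integers in $[-BL,BL]$, so each takes $\log_2L+O_\varepsilon(1)$ bits.

It suffices to prove
$$G^2\ge(2-o(1))\ln L\qquad\text{as }L\to\infty.\tag{3}$$
Indeed, the bulk then takes $(1-\varepsilon)^{-3}(1+o_{L\to\infty}(1))\,I(f)$ bits, and we choose first $\varepsilon$ and then $L$. The last two assertions follow from Propositions 3.2(b) and 2.1.

Multiplying $\sigma$ by a constant does not change $\kappa$. We may therefore work with
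$$\phi_L(x)=\sqrt L\,\sigma_\star(Lx),$$
which equals $\min(L^{3/2}x,\,x^{-1/2})$ for $x>0$. The denominator in (2) is then at most $\ln L+1$. Since $\phi_L(\sqrt s\,v)=s^{-1/4}\phi_{L\sqrt s}(v)$, the numerator equals
$$s^{-2}\int(P_1\phi_{L\sqrt s})''(v)^2\,e^{-\sqrt s\,v-s/2}\,dv.$$

As $L\sqrt s\to\infty$, the function $\phi_{L\sqrt s}$ increases to $\phi_\infty(v)=v^{-1/2}\mathbf 1_{v>0}$. By dominated convergence, the second derivatives of the smoothings converge pointwise. The Fourier transform of $\phi_\infty$ has squared modulus $\pi/|\omega|$, so Plancherel's theorem gives
$$\int(P_1\phi_\infty)''(v)^2\,dv=\frac1{2\pi}\int\omega^4e^{-\omega^2}\frac{\pi}{|\omega|}\,d\omega=\frac12.$$
By Fatou's lemma, for each $\eta>0$ there is $Q\ge1$, independent of $L$, such that
$$\kappa(s)\ge\frac{1-\eta}{2s^2(\ln L+1)}\qquad\text{for }Q/L^2\le s\le1/Q.$$
Integrating the square root over this range gives
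$$G^2\ge(1-\eta)\frac{(2\ln L-2\ln Q)^2}{2(\ln L+1)},$$
which proves (3). ∎

The role of the tail $x^{-1/2}$ is to make $\sqrt{\kappa(s)}$ scale as $1/s$. Each binary digit of a weight then contributes equally to the gain.

### 5.2 ReLU MLPs Store More Than 3.45 Bits per Parameter

**Theorem 5.2.** *Fix a positive constant*
$$R<\frac{2\sqrt2\,\Gamma(3/4)^2}{\sqrt\pi\,\ln2}=3.457\ldots$$
*A randomized polynomial-time algorithm stores $f$ in a ReLU MLP with at most $I(f)/R+o(F)$ parameters and $O_R(I(f))+o(F)$ bits. All but $o(F)$ of the parameters have a word length depending only on $R$.*

*In particular, for incoherent values and large $d$, every fact set is stored with at most $0.29\,F\log_2M$ parameters and $O(F\log M)$ bits.*

*Proof.* For ReLU, $(P_s\sigma)''$ is the $\mathcal N(0,s)$ density, and $\int\sigma(u)^2e^{-u}\,du=2$. Therefore
$$\kappa(s)=\frac{e^{-s/4}}{4\sqrt{\pi s}},\qquad\Big(\int_0^\infty\sqrt{\kappa(s)}\,ds\Big)^2=\frac{4\sqrt2\,\Gamma(3/4)^2}{\sqrt\pi}.$$
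Choose $\varepsilon$ and $\Delta$ small and $T$ large, so that $(1-\varepsilon)^3G^2/(2\ln2)\ge R$. Now apply Theorem 4.6 and Proposition 3.2(b). ∎

Combined with Proposition 3.2(a), this gives ReLU MLPs of $O(\rho(\mathbf V)^{-2}F\log M)$ *bits* whenever $\rho(\mathbf V)\ge1/\mathrm{polylog}$. Dugan et al. prove that bound for the number of parameters.

## 6 Discussion

For random keys and incoherent values, restricting a memory to be a one-hidden-layer MLP costs no space to leading order. Requiring that it be built in polynomial time costs none either. For general values, the network acts as an entropy coder for the distribution that the decoding cones induce on the vocabulary.

The results have several limits.

- They are asymptotic, with slowly vanishing error terms, and they need keys that satisfy (K1)–(K3).
- The exact Shannon constant uses $\sigma_\star$. For ReLU we prove bit optimality only up to a constant factor, and we do not claim that $3.457$ is the best rate.
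- For general values, $I(f)$ is optimal for fact sets drawn from $p$. It need not equal the worst-case cost.
- We do not analyze gradient descent, noisy queries, or use inside a Transformer. Theorem 5.2 shows that rates in the measured range of $2$ to $3.6$ bits per parameter are efficiently attainable. It does not show that trained models use this mechanism.

## A Deferred Proofs

### A.1 Notation and External Results

We write $\mu(\psi)=\int\psi\,d\mu$, and $\langle\cdot,\cdot\rangle$ also denotes the trace inner product. We use the following standard results.

**Gaussian inequalities.** If $X\sim\mathcal N(0,v\mathbf I)$ and $\Psi$ is $L$-Lipschitz, then $\Pr[|\Psi(X)-\mathbb E\Psi(X)|>t]\le2e^{-t^2/(2vL^2)}$. If $X$ is Gaussian with covariance at most $v\mathbf I$, then $\operatorname{Var}\Psi(X)\le v\,\mathbb E\|\nabla\Psi(X)\|^2$ (Poincaré's inequality).

**Lindeberg replacement.** Let $X_r,Y_r$ be independent centered vectors in $\mathbb R^2$, where $X_r$ and $Y_r$ have equal covariance. If the third derivatives of $\Psi$ are bounded by $L$, then
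$$\Big|\mathbb E\Psi\Big(\sum_r X_r\Big)-\mathbb E\Psi\Big(\sum_r Y_r\Big)\Big|=O\Big(L\sum_r\mathbb E\big(\|X_r\|^3+\|Y_r\|^3\big)\Big).$$

**Johnson–Lindenstrauss.** For a random sign matrix $\mathbf D\in\mathbb R^{d\times m}$ and $\eta\in(0,1)$, the map $\mathbf D^\top/\sqrt m$ preserves the inner product of two fixed unit vectors to within $\eta$, except with probability $O(e^{-\Omega(\eta^2m)})$.

**Prékopa's theorem.** For a convex set $\mathcal C$, the function $\mathbf y\mapsto\Pr[\mathbf y+\boldsymbol\zeta\in\mathcal C]$ is log-concave.

**Log-concave integration** (Lovász and Vempala, 2006). Suppose a polyhedron in $\mathbb R^m$ is given by $M$ inequalities and contains a known unit ball within distance $r$ of the origin. Its Gaussian measure can be computed to relative error $\eta$, with failure probability $\eta'$, in time polynomial in $m$, $M$, $r$, $1/\eta$ and $\log(1/\eta')$.

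### A.2 Proof of Lemma 4.1

Write $\mathbf k_i=\mathbf x_i/\|\mathbf x_i\|$ with independent $\mathbf x_i\sim\mathcal N(0,\mathbf I/d)$. Gaussian and chi-square tail bounds give (K1), and also $\big|\|\mathbf x_i\|^2-1\big|\le d^{-1/2}\ln d$ for all $i$.

We first treat $\tilde{\mathbf H}(\mathbf w)=\sum_iw_i(\mathbf x_i\mathbf x_i^\top-\mathbf I/d)$, normalized so that $\|\mathbf w\|^2=d$.

**Step 1: Expectations.** We have $\mathbb E\operatorname{tr}\tilde{\mathbf H}^2=d+1$, so $\frac1d\mathbb E\operatorname{tr}|\tilde{\mathbf H}|\le1+o(1)$.

Suppose also that $\|\mathbf w\|_\infty\to0$. We show that the expected spectral distribution tends to the semicircle law on $[-2,2]$. For equal weights this goes back to Bai and Yin (1988).

Expand $\frac1d\mathbb E\operatorname{tr}\tilde{\mathbf H}^k$ by Wick's formula. The centering removes all pairings that join the two entries of a single factor $\mathbf x_i\mathbf x_i^\top$. Suppose a remaining pairing leaves $a$ free key indices, with multiplicities $l_1,\dots,l_a\ge2$, and $a'$ free coordinate indices. It contributes
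$$d^{\,a+a'-k-1}\prod_{r=1}^a\Big(\frac1d\sum_iw_i^{l_r}\Big).$$
The free indices are the vertices of a connected graph with $k$ edges. So $a+a'\le k+1$, with equality only for a tree. A factor in the product equals $1$ if $l_r=2$, and tends to $0$ if $l_r\ge3$.

Only trees whose key vertices all have degree two survive. These correspond to rooted plane trees with $k/2$ edges, which are counted by the Catalan numbers. These are the moments of the semicircle law.

Let $\psi_0(x)=\min\{1,(x-2+\varepsilon/2)_+\}$, and define $3\beta>0$ to be its semicircle integral. Then $\frac1d\mathbb E\operatorname{tr}\psi_0(\tilde{\mathbf H})\to3\beta$.

**Step 2: Concentration.** Let $\psi$ be 1-Lipschitz. Where all $\|\mathbf x_i\|\le2$, the gradient of $\frac1d\operatorname{tr}\psi(\tilde{\mathbf H})$ in $\mathbf x_i$ has norm at most $4|w_i|/d$. This is a direct computation for smooth $\psi$, and the resulting Lipschitz bound extends by approximation.

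Project each $\mathbf x_i$ onto the ball of radius $2$. This changes expectations by $o(1)$, and with high probability it changes no $\mathbf x_i$. The resulting function is globally $4/\sqrt d$-Lipschitz. It therefore deviates from its mean by more than $d^{-1/8}$ with probability at most $2e^{-d^{7/4}/32}$.

**Step 3: Uniformity.** The vectors of norm $\sqrt d$ with at most $d^{3/2}$ nonzero entries have a support-preserving $(1/d)$-net of size $e^{O(d^{3/2}\ln d)}$. Moving to a net point changes $\tilde{\mathbf H}$ by at most $5d^{-1/4}$ in operator norm. A union bound gives, simultaneously for all these $\mathbf w$,
$$\operatorname{tr}|\tilde{\mathbf H}(\mathbf w)|\le(1+o(1))d.$$
For those with $\|\mathbf w\|_\infty\le2d^{-\alpha/4}$, it also gives at least $(3\beta-o(1))d$ eigenvalues above $2-\varepsilon/2$.

**Step 4: Back to the sphere.** Put $w_i'=w_i/\|\mathbf x_i\|^2$. Then
$$\mathbf H(\mathbf w)=\tilde{\mathbf H}(\mathbf w')+\frac1d\sum_i(w_i'-w_i)\,\mathbf I.$$
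The last term has operator norm $O(d^{-1/4}\ln d)$, and $\|\mathbf w'\|=(1+o(1))\|\mathbf w\|$. Properties (K2) and (K3) follow by homogeneity. ∎

### A.3 Proof of Lemma 4.2

A *test function* is any $P_t\psi$ with $0\le t\le T$, where $\psi$ is one of
$$P_s\sigma,\qquad P_s(\sigma^2),\qquad ((P_s\sigma)'')^2,\qquad s\in[s_*,T].$$
Because $\sigma$ is Lipschitz and vanishes on $(-\infty,0]$, there is a constant $C$ with two properties. Every test function and its first four derivatives are bounded by $C(1+x^2)$. For $x\le0$, every test function is bounded by $Ce^{-x^2/C}$.

The density of $\mu_0$ is $\frac NFe^{-u-u^2/(2\tau^2)}$. By convolution, the density of $\frac FN\mu_t$ is at most $e^{-u+t/2}$ and converges to it. Dominated convergence gives, uniformly over test functions and $t\le T$,
$$\mu_t(\psi)=\frac NF\Big(\int\psi(u)e^{-u+t/2}\,du+o(1)\Big).$$
In particular $Z=\Theta(N/F)$, and for $s\in[s_*,T]$,
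$$\mu_{T-s}\big(((P_s\sigma)'')^2\big)=(1+o(1))\,Z\kappa(s).\tag{4}$$

Below, $\boldsymbol\gamma\in\mathbb R^F$ denotes any fixed vector with $\|\boldsymbol\gamma\|_\infty\lesssim1$.

**Step 1: The seed.** By (K1), on the box $[-\ln d,\ln d]^2$, the joint density of two of the variables $\langle\boldsymbol\xi,\bar{\mathbf k}_i\rangle$ is within a factor $1+O(d^{-1/4}\ln^3d)$ of the standard normal density. The same holds for a single variable. The complement of the box contributes $d^{-\omega(1)}$ to all expectations below.

For a test function $\psi$, both $\mu_0(|\psi|)$ and $\mu_0(\psi^2)$ are $O(N/F)$. Expanding the square gives
$$\mathbb E\Big(\sum_i\gamma_i\big(\psi(u_i)-\mu_0(\psi)\big)\Big)^2\lesssim N+N^2d^{-1/4}.$$

Also $\mathbb E|S|=O(Ne^\ell)$. So with high probability $|S|\le Ne^{2\ell}$ and $\max_i|u_i|\le\ln^2d$. We condition on this event, which increases $L^2$ norms by at most a factor $2$. On it, $|S|\lesssim N$ and $|S|\le d^{3/2}$.

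Each key outside $S$ has $|\psi(u_i)|\le Ce^{-\ell^2/C}=d^{-\omega(1)}$. Hence
$$\Big\|\sum_{i\in S}\gamma_i\psi(u_i)-\mu_0(\psi)\sum_{i=1}^F\gamma_i\Big\|_{L^2}\lesssim Nd^{-1/8}.\tag{5}$$

**Step 2: The walk stays bounded.** We always have $\operatorname{tr}\boldsymbol\Sigma_n=d$ and $\boldsymbol\Sigma_n\preceq\mathbf I/\beta$. So $\|\mathbf g_n\|^2-n\delta d$ is a martingale with final variance $O(d)$. By Doob's inequality, with high probability $\|\mathbf g_n\|^2\le2Td$ for all $n$.

On this event at most $\beta d$ coordinates are frozen at any step, so $\dim\mathcal L\ge\beta d$ throughout. With high probability every coordinate of every increment has absolute value at most $1$. Rounding moves a coordinate by at most $3\Delta/2$. This proves (N4).

Each $\langle\mathbf g_n,\mathbf k_i\rangle$ and $\langle\hat{\mathbf g},\mathbf k_i\rangle$ is sub-Gaussian with constant variance proxy. With high probability all of them are at most $\ell/2$ in absolute value. Then the neuron outputs zero outside $S$, and all preactivations are at most $2\ln^2d$ in absolute value. This proves (N3). Sub-Gaussianity also shows that every fixed moment of $x_{i,n}$ is at most polylog.

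**Step 3: A discrete Itô formula.** Fix $k\le d$ and one of the three functions $\psi$ in the definition of a test function. For $n\le k$ put
$$\psi_n=P_{(k-n)\delta}\psi,\qquad X_n=\sum_{i\in S}\gamma_i\psi_n(x_{i,n}).$$
Given the past, the increment of $x_{i,n}$ is $\mathcal N(0,\delta v_i)$, where $v_i=\mathbf k_i^\top\boldsymbol\Sigma_n\mathbf k_i\le1/\beta$. By the heat equation,
$$P_{\delta v_i}\psi_{n+1}(x)=\psi_n(x)+\tfrac\delta2(v_i-1)\psi_n''(x)+O\big(\delta^2(1+x^2)\big).$$
Moreover $v_i-1=\langle\mathbf k_i\mathbf k_i^\top-\mathbf I/d,\boldsymbol\Sigma_n\rangle$.

By (K1), the matrix of keys in $S$ has squared operator norm at most $1+|S|d^{-1/2}\ln d\lesssim Nd^{-1/2}$. By Poincaré's inequality, the expected conditional variance of each step of $X_n$ is therefore $\lesssim\delta N^2d^{-1/2}$.

Let $\mathbf z'_n[i]=\gamma_i\psi_n''(x_{i,n})\mathbf 1_{i\in S}$. Summing over steps gives
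$$X_k=X_0+\frac\delta2\sum_{n<k}\langle\mathbf H(\mathbf z'_n),\boldsymbol\Sigma_n\rangle+\mathrm{Err},\qquad\|\mathrm{Err}\|_{L^2}\lesssim Nd^{-1/4}.\tag{6}$$
This holds conditionally on the seed, so in (6) the vector $\boldsymbol\gamma$ may depend on the seed.

By (K2), the middle term has $L^2$ norm $\lesssim\sqrt{dN}=Nd^{-\alpha/2}$. Applying (5) to $X_0$ yields
$$\Big\|\sum_{i\in S}\gamma_i\psi(x_{i,k})-\mu_{k\delta}(\psi)\sum_{i=1}^F\gamma_i\Big\|_{L^2}\lesssim Nd^{-\alpha/2}.\tag{7}$$

**Step 4: The gain.** Let $s_n=T-n\delta$. Apply (7) with $k=n$, $\gamma_i=c_i^2$ and $\psi=((P_{s_n}\sigma)'')^2$. Call step $n$ *good* if the error in (7) is at most $Nd^{-\alpha/8}$.

By Chebyshev's inequality, a given step is bad with probability $\lesssim d^{-3\alpha/4}$. By Markov's inequality, with high probability at most a $d^{-\alpha/2}$ fraction of the steps are bad.

At a good step, (4) and $Z\|\mathbf c\|^2\gtrsim N$ give
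$$\|\mathbf z_n\|^2=(1+o(1))\,Z\kappa(s_n)\|\mathbf c\|^2\gtrsim N.$$
Since $\|\mathbf z_n\|_\infty\lesssim1$, property (K3) applies. The matrix $\boldsymbol\Sigma_n$ has trace $d$ and is supported in the top eigenspace. Hence
$$\langle\mathbf H(\mathbf z_n),\boldsymbol\Sigma_n\rangle\ge(2-\varepsilon)\sqrt d\,\|\mathbf z_n\|.$$
At a bad step, (K2) shows that this inner product is $\lesssim\sqrt{dN}$ in absolute value.

Now apply (6) with $k=d$, $\boldsymbol\gamma=\varsigma\mathbf c$ and $\psi=P_{s_*}\sigma$. Then $\mathbf z'_n=\mathbf z_n$, and $X_0\ge0$ by the choice of $\varsigma$. The good steps give a Riemann sum for $G$.

The target size satisfies $\sqrt{dZ}\,\|\mathbf c\|\gtrsim\sqrt{dN}\ge Nd^{-1/20}$. The bad steps and the term $\mathrm{Err}$ are smaller than this by a power of $d$. So with high probability
$$\varsigma\sum_{i\in S}c_iP_{s_*}\sigma(x_{i,d})\ge\big(1-\varepsilon/2-o(1)\big)\,G\sqrt{dZ}\,\|\mathbf c\|.\tag{8}$$

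**Step 5: Rounding.** Condition on a walk with all $|x_{i,d}|\le2\ln^2d$. Let $r_i=\langle\hat{\mathbf g}-\mathbf g_d,\mathbf k_i\rangle$ and $\psi\in\{\sigma,\sigma^2\}$. Truncating the argument of $\psi$ at $3\ln^2d$ changes the expectations below by $d^{-\omega(1)}$. So we may take $\psi$ to be bounded and Lipschitz with polylog constants.

For $i\ne i'$, the pair $(r_i,r_{i'})$ is a sum of $d$ independent centered vectors. By (K1), their third absolute moments sum to $O(d^{-1/2}\ln d)$. The covariance of the pair is $s_*\mathbf I_2+O(d^{-1/2}\ln d)$.

Mollify a 1-Lipschitz function of the pair at scale $\varrho=d^{-1/6}$ and apply Lindeberg replacement. Its expectation differs from that under $\mathcal N(0,s_*\mathbf I_2)$ by
$$O\big(\varrho+\varrho^{-2}d^{-1/2}\ln d\big)\lesssim d^{-1/6}.$$

Set $Y_i=\psi(x_{i,d}+r_i)-P_{s_*}\psi(x_{i,d})$. Under $\mathcal N(0,s_*\mathbf I_2)$ the product $Y_iY_{i'}$ has mean zero, so $|\mathbb EY_iY_{i'}|\lesssim d^{-1/6}$. Therefore
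$$\Big\|\sum_{i\in S}\gamma_iY_i\Big\|_{L^2}\lesssim Nd^{-1/12}.\tag{9}$$

Since $1/12>1/20$, combining (8) with (9) for $\psi=\sigma$ proves (N1).

For (N2), combine (9) for $\psi=\sigma^2$ with (7) for $\psi=P_{s_*}(\sigma^2)$ and $k=d$, taking $\boldsymbol\gamma=\mathbf w$. After division by $Z=\Theta(N/F)$, the $L^2$ errors are $\lesssim Fd^{-\alpha/2}$. Chebyshev's inequality gives (N2).

The final rounding in Algorithm 1 moves each preactivation by $d^{-C'}$ for a constant $C'$ of our choice. All the estimates above leave room for this. ∎

### A.4 Proof of Lemma 4.3

**(U1).** The first identity holds because $\mathcal C_j$ is a cone. The second is the heat equation for $e^{-U}$.

**(U2).** Differentiate the Gaussian density under the integral that defines $e^{-U}$. A derivative of order $k\le3$, divided by $e^{-U}$, is the expectation of a function bounded by $O((m+\|\boldsymbol\zeta\|^2)^k)$, conditioned on an event of probability $e^{-U}$.

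We have $\Pr[\|\boldsymbol\zeta\|^2>2m+4x]\le e^{-x}$. So conditionally, $\|\boldsymbol\zeta\|^2$ exceeds $2m+4U+4x$ with probability at most $e^{-x}$. The conditional expectation is thus $O((m+U)^k)$. The chain rule for the logarithm gives (U2).

**(U3).** Let $\mathbf n$ be the inward unit normal of any halfspace defining $\mathcal C_j$. Then
$$e^{-U(\mathbf y)}\le\Phi(\langle\mathbf n,\mathbf y\rangle).\tag{10}$$
Since $e^{-1/2}>\Phi(1/4)$, the bound $U\le\frac12$ forces $\langle\mathbf n,\mathbf y\rangle>\frac14$.

**(U4).** By (10), $\langle\mathbf n,\mathbf y\rangle\ge-\sqrt{2\Lambda}$ for every $\mathbf n$. Let $\mathbf u$ be a unit vector with $\langle\mathbf n,\mathbf u\rangle\ge\rho(\mathbf{VD})$ for every $\mathbf n$, and put
$$\lambda=\frac{\sqrt{2\Lambda}+\sqrt{2\ln(10M)}}{\rho(\mathbf{VD})}\lesssim1.$$
A union bound gives $U(\mathbf y+\lambda\mathbf u)\le\ln(10/9)<\frac14$. By Prékopa's theorem $U$ is convex, so
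$$\lambda\|\nabla U(\mathbf y)\|\ge U(\mathbf y)-U(\mathbf y+\lambda\mathbf u)\ge\tfrac14.\qquad∎$$

### A.5 Proof of Lemma 4.5

Let $\rho=\rho(\mathbf{VD})$ and $\eta=\rho/(4\sqrt m)$. Split $\mathcal B$ into groups of $q=\lfloor\eta^2d/\ln^4d\rfloor$ keys, with at most one smaller group. For a group $J$ and targets $o_i\in[0,1]$, set
$$\mathbf a=\sum_{i\in J}\pm(1+o_i)\,\mathbf k_i$$
with independent random signs.

For any key $\mathbf k_{i'}$, consider the terms with $i\ne i'$ in $\langle\mathbf a,\mathbf k_{i'}\rangle$. By (K1) and Hoeffding's inequality, their sum exceeds $\eta/2$ in absolute value with probability at most $2e^{-(\ln d)^2/32}$. With high probability this happens for no key. Then
$$\mathrm{ReLU}(\langle\mathbf a,\mathbf x\rangle-1)+\mathrm{ReLU}(-\langle\mathbf a,\mathbf x\rangle-1)$$
is exactly $0$ on keys outside $J$, and is within $\eta/2$ of $o_i$ on each $\mathbf k_i$ with $i\in J$.

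The preactivations are at most $2$. After scaling them by a constant, any rectifier can replace ReLU. Rounding the weights to $O(\log d)$ bits preserves the zeros and keeps the error below $\eta$.

Let $\mathbf u_j\in\mathbb R^m$ be the optimal unit direction for value $j$. The open ball of radius $\rho$ about $\mathbf u_j$ lies in $\mathcal C_j$. Use one pair of neurons for the positive part of each coordinate of $\mathbf u_{f(i)}$, and another pair for the negative part. This takes $4m$ neurons per group. For $i\in\mathcal B$, the output on $\mathbf k_i$ is within $2\eta\sqrt m=\rho/2$ of $\mathbf u_{f(i)}$. ∎

### A.6 Running Time

We count arithmetic operations. Gaussian sampling, and evaluation of $\sigma$ and its one-dimensional Gaussian integrals, are treated as elementary.

Algorithm 1 performs $d$ eigendecompositions. Conditions (N1)–(N4) can be checked directly, using the explicit bounds in Appendix A.3. Each run succeeds with probability $1-o(1)$, and Algorithm 2 needs $\lesssim F/d$ successful runs. The directions $\mathbf u_j$ are solutions of convex programs. The repair signs are sampled and then checked.

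It remains to evaluate $U$. Algorithm 2 needs it only at points where $U\le2\Lambda$. As in the proof of (U4), the polyhedron $\mathcal C_j-\mathbf y$ then contains a unit ball about a known multiple of $\mathbf u_j$ of length $\lesssim1$. Log-concave integration therefore computes $U$ to any inverse-polynomial additive accuracy in polynomial time. By (U2), finite differences then give $\nabla U$ and $\nabla^2U$ to any inverse-polynomial accuracy.

Using these estimates in Algorithm 2 changes the decrease of $\mathcal U$ per neuron by $o(d)$. The numerical inequalities in the proofs of (U3) and (U4) are strict, so the threshold tests tolerate these errors as well. The whole construction runs in randomized polynomial time. ∎
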